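# Disentanglement from Corners: How Polyhedral Latent Geometry Identifies Every Orthogonal Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether orthogonality of the Jacobian columns can identify dependent latent factors when the generator is otherwise unrestricted. We prove that it can, provided the latent distribution has suitable corners. With five or more factors, a known convex polytope in almost any linear position determines every $C^3$ orthogonal generator once its faces are labelled. If the polytope is unknown but has one generic vertex with many facets, every analytic orthogonal generator is determined up to an affine map. The remaining ambiguity is exactly that of PCA: only factors with proportional influence strengths can be rotated into one another. The same holds for a nonparametric family of sparse priors with full support. In contrast, identifiability fails on all small analytic perturbations of a ball, even when the latent distribution is known.

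## 1 Introduction

Disentangled representation learning tries to recover the factors that generated a dataset. Without supervision this requires structural assumptions (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). A prominent one is that distinct factors move the observation in orthogonal directions (Gresele et al., 2021).

Simon, Frossard and De Vleeschouwer (2026) propose that this local condition, together with the shape of the latent domain, can replace statistical independence. They give two results for dependent factors. On a hypercube, they identify analytic generators under an additional condition that forbids "purely joint variation" of the relative frame of any two models. On other known domains, they identify conformal generators up to the symmetries of the domain.

Neither result covers the class that an orthogonality penalty searches. This leaves a basic question: *is there a latent geometry under which every orthogonal generator is identifiable?*

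We answer positively. In the following results the true and the learned generator both range over the whole orthogonal class, the observation dimension is arbitrary, and the factors may be dependent. Genericity is required only of the latent geometry.

1. **Known support.** For $d\ge5$, every convex polytope in almost every linear position identifies all $C^3$ orthogonal generators once its faces are labelled (Prop. 1). The $\ell_1$ ball identifies all analytic ones up to signed permutations (Prop. 2).
2. **Unknown support.** For $d\ge5$, one generic corner of the support or of the density reduces the nonlinear problem to a linear one. We then list all models that fit the data (Prop. 3).
3. **Limits.** Polytopes that are rigid for all analytic generators exist in every dimension $d\ge3$, but not in the plane. The cube and all analytic supports near the ball fail in every dimension $d\ge 2$ (Props. 4 and 5).

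## 2 Related Works

Independent Mechanism Analysis combines orthogonality with independent sources (Gresele et al., 2021; Ghosh et al., 2023). Global identifiability is known for local isometries (Horan et al., 2021) and conformal maps (Buchholz et al., 2022). For the full class, Buchholz et al. exclude analytic deformations that preserve the density and are trivial near the boundary. Recent work still describes the general theory as incomplete (Timilsina et al., 2026). Other approaches to dependent factors impose sparsity, separability or diversity on the derivatives of the generator (Matthes et al., 2025; Nguyen & Fu, 2025). To our knowledge, no earlier result identifies every orthogonal generator with dependent factors.

Polytopes identify linear mixtures (Tatli & Erdogan, 2021). The closest precedent for our use of oblique faces is Babaie-Zadeh et al. (2002), who use the sides of a parallelogram to remove coordinate-wise distortions. Singularities of the decoder or of the density are exploited by Kivva et al. (2022) and Barin-Pacela et al. (2024).

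From Simon et al. (2026) we take the ideas of following faces and expanding at a corner. The linearized orthogonality equations appear in Buchholz et al. (2022). Their transport structure is classical and underlies DeTurck & Yang (1984). What is new is that oblique facets force the higher derivatives at a corner to vanish, so this need not be assumed.

## 3 Problem Formulation

Observations are $x=f(z)\in\mathbb R^n$, with $z\sim p$ and $n\ge d$. The support $\Omega$ of $p$ is either $\mathbb R^d$ or a compact convex set with nonempty interior. All polytopes are convex, compact and $d$-dimensional.

**Assumption 1.** The generator $f$ is $C^3$ near $\Omega$. On $\Omega$ it is injective and proper, and
$$J_f^\top J_f=H^2,\qquad H=\operatorname{diag}(H_1,\dots,H_d),\quad H_i>0 .$$

A *model* is a pair $(f,p)$ satisfying Asm. 1. It is *analytic* if $f$ is real-analytic near $\Omega$. We call $H_i$ the influence strength of factor $i$.

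Suppose a second model $(g,\hat p)$, with support $\hat\Omega$, gives the same law of $x$. The *transition* $h=g^{-1}\circ f:\Omega\to\hat\Omega$ sends true factors to learned ones. With $a_l=|\partial_lg\circ h|^2>0$, the chain rule gives $H^2=J_h^\top\operatorname{diag}(a)J_h$. In particular,
$$\sum_l a_l\,\partial_ih_l\,\partial_jh_l=0\qquad(i\ne j).\tag{1}$$
The weights $a_l$ are arbitrary unknown functions. This is why Liouville's theorem on conformal maps does not apply.

A transition between polytopes maps faces onto faces (Preliminary 1). When $\hat\Omega=\Omega$, it therefore induces an element of the finite group $\operatorname{Aut}(\Omega)$ of inclusion-preserving permutations of the faces.

**Definition 1.** A polytope is *rigid* if the identity is the only transition that maps each of its faces onto itself. It is *analytically rigid* if this holds for transitions between analytic models.

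On a rigid polytope, two learned generators that induce the same permutation coincide, because the transition between them preserves every face. Hence at most $|\operatorname{Aut}(\Omega)|$ models on $\Omega$ fit the data. If $\operatorname{Aut}(\Omega)$ is trivial, the data determine $f$ and $p$ exactly.

## 4 Identifiability Conditions

A polytope alone identifies nothing. If $\ell_1,\dots,\ell_N$ are the affine functions defining its facets, then $z\mapsto z+\varepsilon V(z)\prod_k\ell_k(z)$ preserves it for every analytic field $V$ and small $\varepsilon$. We show that orthogonality removes this freedom, first for a known support and then for an unknown one.

### 4.1 Identifiability Under a Known Support

For a finite set $\mathcal N$ of vectors without zero entries, define the *reciprocal vectors*
$$\tau_i=(1/\nu_i)_{\nu\in\mathcal N}\in\mathbb R^{\mathcal N},\qquad i=1,\dots,d.$$
The reciprocal vectors of a face are those of the normals of the facets containing it.

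**Assumption 2.** The polytope $\Omega$ is in oblique position, in the following sense.

- (a) No facet normal has a zero entry.
- (b) At every two-dimensional face, any three reciprocal vectors are linearly independent.
- (c) At some vertex $v$, any four reciprocal vectors are linearly independent. Moreover, if $L$ multiplies each edge direction at $v$ by a positive number and $L^\top DL=D'$ for positive diagonal $D,D'$, then $L$ is scalar.

The last requirement is automatic if $v$ has $d+1$ edges of which any $d$ are independent. The assumption does not involve the generator.

**Proposition 1.** *Let $d\ge5$.*

1. *Every polytope satisfying Asm. 2 is rigid.*
2. *For every polytope $P$ and Lebesgue-almost every $A\in GL(d)$, the polytope $AP$ satisfies Asm. 2.*
3. *Every convex body is a Hausdorff limit of polytopes on which each model is uniquely determined by the law of its observations.*

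The proof is in App. A.2. At the vertex $v$, the facets force $h$ to agree with a dilation to second order. Along a two-dimensional face, they bound the third derivatives of the error by its lower derivatives, so the agreement spreads over all such faces. Transport inequalities then carry it into the interior. Analyticity is not used.

For analytic generators one vertex suffices, which gives an explicit example.

**Proposition 2.** *Let $d\ge5$ and $\Omega=\{z:\|z\|_1\le1\}$. Every transition between analytic models on $\Omega$ is a signed permutation of the coordinates.*

Replacing the cube by its polar body thus makes the joint-variation condition of Simon et al. (2026) unnecessary.

### 4.2 Identifiability Under an Unknown Support

Now suppose the learner knows only that the latent law belongs to one of two families.

- **Polyhedral laws:** all probability measures whose support is a polytope.
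- **Sparse laws:** all densities $\exp(-\|Bz\|_1-V(z))$ on $\mathbb R^d$, where $B$ is any matrix with nonzero rows and $V$ is any real-analytic function.

The second family extends Laplace versions of the overcomplete energy models of Teh et al. (2003). Its members have full support, and $V$ allows arbitrary analytic interactions.

**Assumption 3.** The true law has a *generic corner*. In the polyhedral case, this means $3d^2$ facets that meet at a vertex and have normals whose entries are jointly algebraically independent over $\mathbb Q$. In the sparse case, it means $3d^2$ rows of $B$ with that property.

Almost every choice of $3d^2$ vectors has algebraically independent entries. The learned law need not satisfy Asm. 3.

Call factors $i$ and $j$ *tied* if $H_i/H_j$ is constant on $\Omega$.

**Proposition 3.** *Let $d\ge5$. Let $(f,p)$ be an analytic model whose law is polyhedral or sparse and satisfies Asm. 3. Fix $z_0\in\Omega$. The analytic models with a law in the same family and the same distribution of observations are exactly the pairs $(f\circ h^{-1},h_*p)$ with*
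$$h(z)=\Delta\,Q\,H(z_0)\,z+c .$$
*Here $\Delta$ is positive diagonal, $Q$ is orthogonal with each row supported in one class of tied factors, and $c\in\mathbb R^d$, with $c=0$ for sparse laws.*

*In particular, the factors are always identifiable up to an affine map. They are identifiable up to permutation, scaling and shift if and only if no two are tied.*

This is the nonlinear counterpart of the distinct-eigenvalue condition in PCA. Some condition like Asm. 3 is needed. If $f$ is the identity on a rotated cube, undoing the rotation and reparameterizing one axis gives a non-affine transition.

The proof (App. A.4) studies the first nonlinear Taylor term of $h$ at the corner. For $d\ge5$, its components satisfy a nontrivial scalar differential equation, however the true and learned frames are placed. Tangency to enough generic hyperplanes then forces the term to vanish. The equation depends on at most $d^2+d$ numbers, so the generators can spoil the genericity of at most that many hyperplanes.

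With a known support, this argument reaches lower dimensions.

**Proposition 4.** *For $d\ge3$, every polytope with a generic corner is analytically rigid.*

## 5 Counterexamples

For conformal generators, a known support typically leaves only its own symmetries (Simon et al., 2026, Prop. 3). This principle does not extend to orthogonal generators.

**Proposition 5.** *Let $d\ge2$, and allow $n$ to be large.*

1. *For every convex polygon $K$, the polytope $K\times[0,1]^{d-2}$ is not analytically rigid. This includes all polygons and all cubes.*
2. *There is $\varepsilon_d>0$ with the following property. Let $\Phi$ be holomorphic on $\{|z|<5\}\subset\mathbb C^d$, real at real points, and uniformly within $\varepsilon_d$ of $\sum_i z_i^2-1$. Let $p$ be uniform on $\Omega=\{z\in\mathbb R^d:|z|\le2,\ \Phi\le0\}$. Then there are analytic models $(f,p)$ and $(g,p)$ with the same observed law whose transition has $\partial_jh_i\ne0$ for all $i\ne j$. For a nonempty open set of such $\Phi$, this transition is not affine.*

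The constructions are in App. B. The second shows that even exact knowledge of a generic latent distribution can be insufficient when its support is round.

## 6 Discussion and Perspectives

**Missing combinations.** A product support seems the natural setting for disentanglement. However, its facets constrain one factor at a time and allow two factors to be deformed independently of the others. An oblique facet couples all factors. Constraints that make the factors dependent can therefore also make them identifiable.

**Limitations.** These are population statements that use exact corners, and we prove no finite-sample bound. When $\operatorname{Aut}(\Omega)$ is nontrivial, Prop. 1 bounds the number of solutions but does not show that they are affinely related. Rigidity for non-analytic generators remains open for $d=3,4$. The number $3d^2$ has not been optimized.

## 7 Conclusion

Orthogonality can identify dependent factors without any further structural restriction on the generator. Known polytopes in general position determine smooth generators up to finitely many alternatives. One generic corner, unknown to the learner, determines analytic generators up to the ambiguity of PCA.

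## Appendix A: Proofs and Detailed Derivations

We write $\mathcal D$ for the diagonal matrices and $\xi\odot x=\xi x^\top+x\xi^\top$. A vector field $X$ is *tangent* to $\nu^\perp$ if $\nu\cdot X=0$ on that hyperplane.

### A.1 Preliminary Results

**Preliminary 1 (transitions).** *A transition and its inverse are locally restrictions of $C^3$ maps, which are analytic for analytic models. A transition between polytopes maps faces onto faces.*

*Proof.* Both $f(\Omega)$ and $g(\hat\Omega)$ equal the support of the observed law, so $h$ is a homeomorphism. Given $z$, put $\pi=J_g(h(z))^\top$. Then $\pi\circ g$ is invertible near $h(z)$, and $h=(\pi\circ g)^{-1}\circ\pi\circ f$ on $\Omega$ near $z$. The same argument applies to $h^{-1}$.

It follows that $J_h(z)$ maps the tangent cone at $z$ onto the tangent cone at $h(z)$. The largest subspace of this cone has dimension $k$ exactly when $z$ is in the relative interior of a $k$-face. These relative interiors are the connected components of their union, so $h$ maps each onto another. ∎

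**Preliminary 2 (two-dimensional faces control the interior).** *Let $h$ be a transition on a polytope $\Omega$, and put $\omega=\sum_{i\ne j}|\partial_jh_i|$. If $\omega=0$ on all two-dimensional faces, then $\omega=0$ on $\Omega$.*

*Proof.* We first show that
$$|\partial_k\partial_jh_i|\le C\omega\qquad(i,j,k\text{ distinct}).\tag{2}$$
Put $T_i=a_i\,\partial_ih_i\,\partial_j\partial_kh_i$, and define $T_j,T_k$ cyclically. Differentiate (1) in $z_k$. Every term other than $T_i$ and $T_j$ contains an off-diagonal entry of $J_h$, so $T_i+T_j=O(\omega)$. The other two pairs satisfy the same bound, and hence $T_i=O(\omega)$.

Where $\omega$ is small, $|\partial_ih_i|$ is bounded below, because $J_h$ and its inverse are bounded. Elsewhere (2) follows from boundedness of the second derivatives. This proves (2).

Now let $F$ be a face of dimension at least three, possibly $\Omega$, with $\omega=0$ on its relative boundary. For $i\ne j$, choose $v_{ij}\ne0$ parallel to $F$ with zero entries in positions $i$ and $j$. Choose a linear form $\varphi$ that vanishes on none of these vectors, and rescale them so that $\varphi(v_{ij})=1$.

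Let $M=\max_Fe^{-\kappa\varphi}\omega$, where $\kappa>0$. Integrate (2) along $z-tv_{ij}$ until this ray reaches the boundary of $F$. This gives
$$|\partial_jh_i(z)|\le C'Me^{\kappa\varphi(z)}\int_0^\infty e^{-\kappa t}\,dt,$$
with $C'$ independent of $\kappa$. Summing gives $M\le d^2C'M/\kappa$, so $M=0$ for large $\kappa$. Induction on $\dim F$ finishes the proof. ∎

**Preliminary 3 (oblique hyperplanes).** *Let $d\ge5$ and let $a_1,\dots,a_d$ be positive constants. Let $X$ be a homogeneous polynomial field of degree $m$ with*
$$a_i\partial_jX_i+a_j\partial_iX_j=0\qquad(i\ne j).\tag{3}$$
*Suppose $X$ is tangent to $\nu^\perp$ for each $\nu$ in a finite set $\mathcal N$ of vectors without zero entries. Then $X=0$ in each of the following cases:*

- *(i) $m\ge3$ and any three reciprocal vectors are independent;*
- *(ii) $m=2$, any four reciprocal vectors are independent, and $\mathcal N$ spans $\mathbb R^d$.*

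*Proof.* The three-term argument used for (2) gives $\partial_j\partial_kX_i=0$ for distinct indices. Thus $\partial_jX_i$ depends only on $z_i,z_j$. For $u=\nu\cdot X$ and distinct $i,j,k$, it follows that
$$\partial_i\partial_j\partial_ku=0,\qquad \partial_i\partial_ju=\nu_i\partial_i\partial_jX_i+\nu_j\partial_i\partial_jX_j.\tag{4}$$

*(i)* Put $\delta_i=\nu_i^{-1}\partial_i$. Differences of these operators are tangent to $\nu^\perp$. For five distinct indices, (4) therefore gives, on $\nu^\perp$,
$$0=(\delta_i-\delta_l)(\delta_i-\delta_r)(\delta_j-\delta_k)u=\delta_i^2(\delta_j-\delta_k)u .$$
The right side depends only on $z_i,z_j,z_k$, which are unconstrained on $\nu^\perp$. So it vanishes identically. Collecting these identities over $\nu\in\mathcal N$ yields
$$\tau_j\,\partial_i^2\partial_jX_i-\tau_k\,\partial_i^2\partial_kX_i+\tau_i\,(\partial_i^2\partial_jX_j-\partial_i^2\partial_kX_k)=0 .$$
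By independence, $\partial_i^2\partial_jX_i=0$, and $\partial_i^2\partial_jX_j=a_i\gamma_i$ for a polynomial $\gamma_i$ that is the same for all $j\neq i$. Applying $\partial_i\partial_j$ to (3) gives $\gamma_i+\gamma_j=0$ for all $i\neq j$. Hence every $\gamma_i$ is zero.

The second derivatives $\partial_i^2$ and $\partial_i\partial_j$ of $\partial_jX_i$ now vanish. So does $\partial_j^2$, since $a_i\partial_j^3X_i=-a_j\partial_j^2\partial_iX_j=0$. As $\partial_jX_i$ is homogeneous of degree at least two, it is zero. Thus $X_i=c_iz_i^m$. Applying $(\delta_i-\delta_j)(\delta_i-\delta_k)$ to $u$ on $\nu^\perp$ gives $c_i=0$.

*(ii)* Write $\nu\cdot X=(\nu\cdot z)(q^\nu\cdot z)$ and put $r_i=(q_i^\nu/\nu_i)_{\nu\in\mathcal N}$. Dividing the second identity in (4) by $\nu_i\nu_j$ shows that $r_i+r_j\in\operatorname{span}(\tau_i,\tau_j)$. Therefore $r_i\in\operatorname{span}(\tau_i,\tau_j,\tau_k)$ for all distinct $i,j,k$.

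Intersecting these spans over the pairs $\{j,k\},\{j,l\},\{k,l\}$ gives $r_i\in\mathbb R\tau_i$. So $q^\nu=q$ does not depend on $\nu$. Since $\mathcal N$ spans, $X=(q\cdot z)z$. Equation (3) becomes $a_iq_jz_i+a_jq_iz_j=0$, so $q=0$. ∎

The next three results use the following space. Whenever $L^\top DL=D'$ with $D,D'$ positive diagonal, put
$$S_L=\mathcal D+L^\top\mathcal DL.$$
Both summands contain $D'$, so $\dim S_L\le2d-1$.

**Preliminary 4 (the Jacobian at a vertex).** *Let $d\ge5$ and $\mathbb R^d=F_1\oplus\dots\oplus F_s$, with $s\ge2$ nonzero summands. For almost every $A$, no matrix $L$ with eigenspaces $E_\alpha=AF_\alpha$ and distinct positive eigenvalues $\lambda_\alpha$ satisfies $L^\top DL=D'$ with $D,D'$ positive diagonal.*

*Proof.* Let $m_\alpha=\dim F_\alpha$.

*Case 1: $\binom{m_\alpha+1}2\ge d$ for some $\alpha$.* Squares of linear forms span the quadratic forms. Hence, for almost every $A$, the functions $z_1^2,\dots,z_d^2$ are linearly independent on $E_\alpha$. The diagonal form $D'-\lambda_\alpha^2D$ vanishes on $E_\alpha$, so it is zero. Then $L/\lambda_\alpha$ is an isometry of $D$. Its positive eigenvalues all equal one, contradicting $s\ge2$.

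*Case 2: $\binom{m_\alpha+1}2<d$ for all $\alpha$.* Then $\max m_\alpha\le2$ if $d=5$, and $\max m_\alpha\le d-4$ if $d\ge6$. In either case
$$e:=\sum_{\alpha<\beta}m_\alpha m_\beta\ \ge\ \big\lceil d(d-\max m_\alpha)/2\big\rceil\ \ge\ 2d-2.\tag{5}$$

The exceptional matrices $A$ form a semialgebraic set. Suppose it has positive measure. By semialgebraic choice and $C^1$ cell decomposition (van den Dries, 1998), it contains an open set on which $\lambda_\alpha,D,D'$ can be chosen as $C^1$ functions of $A$.

Fix $A$ in this open set, and let $\Pi_\alpha$ be the eigenprojections of $L$. For any matrix $M$, differentiating $L^\top DL=D'$ along $e^{tM}A$ gives
$$Z^\top D'+D'Z\in S_L,\qquad Z=L^{-1}\dot L=L^{-1}ML-M+\sum_\alpha\frac{\dot\lambda_\alpha}{\lambda_\alpha}\Pi_\alpha .$$
Let $\mathcal C$ be the space of symmetric matrices $C$ that are trace-orthogonal to $S_L$ and satisfy $\operatorname{tr}(CD'\Pi_\alpha)=0$ for all $\alpha$. Since $\sum_\alpha D'\Pi_\alpha=D'\in S_L$, these are at most $2d+s-2$ independent conditions.

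For $C\in\mathcal C$ we obtain $\operatorname{tr}\big(CD'(L^{-1}ML-M)\big)=0$ for all $M$. Hence $CD'$ commutes with $L$. It is determined by its restrictions to the $E_\alpha$, which are traceless and self-adjoint for $D'$. Therefore
$$\binom{d+1}2-(2d+s-2)\ \le\ \dim\mathcal C\ \le\ \sum_\alpha\binom{m_\alpha+1}2-s.$$
This says $e\le2d-2$. By (5), equality holds throughout, so every family of traceless self-adjoint restrictions occurs.

Some $m_\alpha$ is at least two, since $\binom d2>2d-2$. Take $D'$-orthonormal $u,w\in E_\alpha$. Prescribe zero on the other eigenspaces, and either $(uu^\top-ww^\top)D'$ or $(u\odot w)D'$ on $E_\alpha$. The resulting operator $CD'$ is self-adjoint with range $\operatorname{span}(u,w)$, so it is given by the same formula everywhere.

Thus $uu^\top-ww^\top$ and $u\odot w$ lie in $\mathcal C$ and have zero diagonal. This gives $u_i^2=w_i^2$ and $u_iw_i=0$ for all $i$. So $u=0$, a contradiction. ∎

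**Preliminary 5 (two orthogonal frames).** *Let $L^\top DL=D'$ with $D,D'$ positive diagonal. Suppose $d\ge5$, or $d\ge3$ and $L$ is scalar. Then there is $\xi\in\mathbb R^d$ such that $\xi\odot x\in S_L$ implies $x=0$.*

*Proof.* If $L$ is scalar, take $\xi=(1,\dots,1)$. The condition becomes $x_i+x_j=0$ for $i\ne j$, which gives $x=0$.

Now let $d\ge5$. After a diagonal change of coordinates, $D'=I$. Then $S=S_L$ is spanned by the matrices $bb^\top$, where $b$ runs over the union $\mathcal B$ of two orthonormal bases $(e_i)$ and $(e_i')$. Call a proper nonzero subspace *common* if it is spanned both by some $e_i$ and by some $e_i'$.

*Case 1: a common subspace $W$ exists.* Replacing $W$ by $W^\perp$ if necessary, assume $k=\dim W\ge3$. Every element of $S$ is block diagonal for $W\oplus W^\perp$. The $W$-blocks span at most $2k-1<\binom{k+1}2$ dimensions.

Choose $\xi_1\in W$ such that $\xi_1\xi_1^\top$ is not such a block. Choose $0\ne\xi_2\in W^\perp$ and put $\xi=\xi_1+\xi_2$. If $\xi\odot x\in S$, its off-diagonal block gives $x=c(\xi_1-\xi_2)$. Its $W$-block then gives $c=0$.

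*Case 2: no common subspace exists.* Suppose the conclusion fails. Choose $\xi$ such that:

- the map $x\mapsto\xi\odot x\bmod S$ has maximal rank;
- $\xi\xi^\top\notin S$;
- $\xi$ is not in the span of four vectors of $\mathcal B$.

Each condition is open and dense. Near $\xi$ there is a smooth nonzero kernel vector $x(\cdot)$. With $x=x(\xi)$, the space $U=\operatorname{span}(\xi,x)$ is a plane.

By differentiation, $S$ contains $\eta\odot x+\xi\odot\partial_\eta x$ for every $\eta$. The restrictions of these forms to $\xi^\perp$ span $d-1$ dimensions. Together with $\xi\odot x$, they therefore span at least $d$ dimensions of $S$, and all of them vanish on $U^\perp$. So the restriction of $S$ to $U^\perp$ has dimension at most $d-1$.

Take any basis $b_1,\dots,b_d$ contained in $\mathcal B$. Some nonzero form $\sum c_ib_ib_i^\top$ must vanish on $U^\perp$. Its range $R$ is spanned by the $b_i$ with $c_i\neq0$, and the form is nondegenerate on $R$. The orthogonal projection of $U^\perp$ to $R$ is totally isotropic, and its orthogonal complement in $R$ is $R\cap U$. Hence
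$$\dim(R\cap U)\ge\tfrac12\dim R.$$
This gives $\dim R\le4$, so $\xi\notin R$. It follows that $\dim(R\cap U)=1$ and $\dim R\le2$.

The line $R\cap U$ is the same for all bases, since otherwise $\xi$ would lie in the span of four vectors of $\mathcal B$. We have thus found $y\neq0$ with *at most two nonzero coefficients in every basis contained in $\mathcal B$*.

There is no common line. After relabelling and possibly exchanging the bases, we may therefore write $y=y_1e_1+y_2e_2$ with $y_1y_2\ne0$. Let $W=\operatorname{span}(e_1,e_2)$, and let $t\in W$ be a unit vector orthogonal to $y$.

Suppose $t\cdot e_k'\ne0$, and say $e_1\cdot e_k'\ne0$. In the basis $(e_k',e_2,\dots,e_d)$, the first two coefficients of $y$ are nonzero. The others must vanish, which forces $e_k'\in W$. At most one $e_k'$ lies in $W$, because $W$ is not common. So $t=\pm e_1'$, say, and $y$ is parallel to no $e_k'$.

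Consequently $y$ has exactly two nonzero coefficients in the second basis, say on $e_2',e_3'$. By the same argument, a unit vector $t'\in\operatorname{span}(e_2',e_3')$ orthogonal to $y$ equals $\pm e_j$ for some $j$. Then $\operatorname{span}(t,y,t')$ is common, a contradiction. ∎

**Preliminary 6 (generic corners).** *Let $h$ and $a>0$ be analytic near $0$ and satisfy (1), with $L=J_h(0)$ invertible. Suppose $d\ge5$, or $d\ge3$ and $L$ is scalar. Consider $3d^2$ hyperplanes through $0$ whose normals have jointly algebraically independent entries. If $h$ maps each of them, near $0$, into a hyperplane, then $h$ is affine near $0$.*

*Proof.* Suppose not. Write $L^{-1}(h(z)-h(0))=z+X(z)+O(|z|^{m+1})$, with $X\ne0$ homogeneous of degree $m\ge2$. This map has identity derivative at $0$, so it sends each given hyperplane into itself. Hence $X$ is tangent to all of them.

Put $D'=L^\top\operatorname{diag}(a(0))L$, which is positive diagonal. The terms of degree $m-1$ in $J_h^\top\operatorname{diag}(a)J_h\in\mathcal D$ give
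$$J_X^\top D'+D'J_X\in S_L\quad\text{at every point}.\tag{6}$$
Let $\mathcal X$ be the finite-dimensional space of homogeneous fields of degree $m$ satisfying (6).

*Step 1: a scalar equation.* Equation (6) is a constant-coefficient system for $D'X$ with symbol $x\mapsto\xi\odot x\bmod S_L$. By Preliminary 5, some $d\times d$ minor $q(\xi)$ of this symbol is a nonzero homogeneous polynomial of degree $d$. Cramer's rule gives $q(\partial)Y=0$ for every $Y\in\mathcal X$.

*Step 2: there are no radial solutions.* Suppose $Y=\rho(z)z\in\mathcal X$. Since $D'\in S_L$, equation (6) gives $(D'z)\odot\nabla\rho(z)\in S_L$. Thus $\nabla\rho=0$ wherever $q(D'z)\ne0$. As $\rho$ is homogeneous of positive degree, $\rho=0$.

*Step 3: some $2d(d-1)$ hyperplanes exclude all solutions.* This step is a polynomial Goursat problem of the kind studied by Shapiro (1989). Choose linear coordinates $y_1,\dots,y_d$ with $q(dy_i)\ne0$, and consider the hyperplanes
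$$y_i=k\varepsilon y_d,\qquad 1\le i<d,\quad1\le k\le2d,$$
where $\varepsilon>0$. Let $Y\in\mathcal X$ be tangent to all of them, with components $Y^i$ in these coordinates.

Put $u_i=y_dY^i-y_iY^d$. The commutator of $q(\partial)$ with a linear function has constant coefficients, so Step 1 gives $q(\partial)^2u_i=0$. Tangency gives
$$u_i=w\prod_{k=1}^{2d}(y_i-k\varepsilon y_d)$$
for a polynomial $w$ of degree at most $m$.

On polynomials of degree at most $m$, the linear map $w\mapsto q(\partial)^2\big(w\prod_k(y_i-k\varepsilon y_d)\big)$ is injective at $\varepsilon=0$. Indeed, if $y_i^rw_0$ is the part of $w$ of lowest order in $y_i$, the part of the image of lowest order is
$$q(dy_i)^2\,\frac{(2d+r)!}{r!}\,y_i^rw_0\neq0 .$$
The map remains injective for small $\varepsilon$. For such $\varepsilon$, all $u_i$ vanish. Then $y_d$ divides $Y^d$ and $Y=\rho(z)z$, so $Y=0$ by Step 2.

*Step 4: passing to the given hyperplanes.* Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of $L$ and $D'$. Its transcendence degree is at most $d^2+d$. Tangency to $\nu^\perp$ is the identity
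$$\nu\cdot Y\big(|\nu|^2z-(\nu\cdot z)\nu\big)\equiv0 .$$
Hence (6), together with tangency to $2d(d-1)$ hyperplanes, is a finite linear system for $Y$. Its coefficients are polynomials over $\mathbb K$ in the normals. By Step 3, one of its maximal minors is a nonzero polynomial. The system therefore has only the zero solution whenever the entries of the normals are algebraically independent over $\mathbb K$.

Among the entries of the given normals, take a maximal subset that is algebraically independent over $\mathbb K$. By additivity of transcendence degree, it omits at most $d^2+d$ entries. It thus contains all entries of at least $3d^2-d^2-d\ge2d(d-1)$ normals. Hence $X=0$, a contradiction. ∎

### A.2 Proof of Proposition 1

**Part 1.** Let $h$ be a transition that maps every face onto itself, and let $v$ be the vertex in Asm. 2(c).

*Step 1: the vertex.* The matrix $J_h(v)$ multiplies each edge direction at $v$ by a positive number. By Asm. 2(c), $J_h(v)=\lambda I$ with $\lambda>0$. Put $X(z)=h(z)-v-\lambda(z-v)$. Then $\nu\cdot X=0$ on each facet through $v$, where $\nu$ is its normal. Equation (1) reads
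$$\lambda(a_i\partial_jX_i+a_j\partial_iX_j)+\sum_la_l\,\partial_iX_l\,\partial_jX_l=0.\tag{7}$$
Differentiate once at $v$, where $\nabla X=0$. The quadratic Taylor term of $X$ satisfies (3) with weights $a(v)$. Preliminary 3(ii) gives $\nabla^2X(v)=0$.

*Step 2: one two-dimensional face.* Let $G$ be a two-dimensional face such that $\nu\cdot X=0$ on every facet containing $G$. For $z\in G$, the cubic field $Y_z(u)=\nabla^3X(z)[u,u,u]$ is tangent to the corresponding hyperplanes $\nu^\perp$.

Differentiate (7) twice. Since $a\in C^2$ and $\nabla^3X$ is bounded, the coefficients of
$$a_i(z)\,\partial_j(Y_z)_i+a_j(z)\,\partial_i(Y_z)_j$$
are $O(|\nabla X(z)|+|\nabla^2X(z)|)$. By Preliminary 3(i), these expressions depend injectively on the tangent cubic $Y_z$. The inverse bound is uniform because $a(G)$ is compact. Therefore
$$|\nabla^3X|\le C\big(|\nabla X|+|\nabla^2X|\big)\quad\text{on }G.$$
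By Grönwall's inequality along segments, if $X,\nabla X,\nabla^2X$ vanish at one point of $G$, they vanish on all of $G$.

*Step 3: all two-dimensional faces.* Apply Step 2 to a face through $v$. Since $h$ fixes its other vertices, $\lambda=1$. Now $X=h-\mathrm{id}$ satisfies $\nu\cdot X=0$ on every facet, so Step 2 applies to every two-dimensional face. The edge graph is connected, and each edge lies in such a face. Hence $X$ and $\nabla X$ vanish on all of them.

*Step 4: the interior.* By Preliminary 2, $J_h$ is diagonal on $\Omega$. By convexity, $h_i$ depends only on $z_i$. The union of the edges is connected and contains all vertices, so $z_i$ takes its full range there. Since $h=\mathrm{id}$ on the edges, $h=\mathrm{id}$ on $\Omega$.

**Part 2.** The normals of $AP$ are $A^{-\top}\mu$, where $\mu$ is a normal of $P$. So (a) holds almost everywhere.

For $k$ independent normals of $P$, their images range over all independent $k$-tuples as $A$ varies. Every $k\times k$ minor of the matrix of their reciprocals is therefore a nonzero rational function of $A$. Each two-dimensional face has $d-2\ge3$ independent normals, and each vertex has $d$. This proves (b) and the first half of (c) almost everywhere.

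The eigenspaces of a matrix $L$ as in (c) are spanned by edge directions at $v$. There are finitely many such decompositions, and Preliminary 4 excludes each nontrivial one for almost every $A$.

**Part 3.** Approximate the body by a simplicial polytope, and fix a facet $F$ with vertices $v_1,\dots,v_d$. For each $i$, glue a chain of very shallow pyramids as follows. Start on a facet other than $F$ that contains $v_i$. Then always use the new facet that omits the oldest vertex other than $v_i$, breaking ties arbitrarily.

This raises the degree of $v_i$ as much as desired. All other degrees, including those of the new vertices, remain bounded independently of the length of this chain. We can thus give $v_1,\dots,v_d$ distinct degrees exceeding those of all other vertices.

An automorphism then fixes the vertices of $F$, hence those of adjacent facets, and hence all vertices. Apply Parts 1 and 2 with $A$ close to $I$. ∎

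### A.3 Proof of Proposition 2

Every combinatorial automorphism of the $\ell_1$ ball is induced by a signed permutation. Composing $g$ with this permutation preserves Asm. 1, so we may assume that $h$ preserves every face.

At $v=e_d$, the edge directions $\pm e_j-e_d$ are eigenvectors of $J_h(v)$. For distinct $j,k<d$, the four corresponding directions are dependent, while any three are independent. They therefore share an eigenvalue, and $J_h(v)=\lambda I$.

The normals at $v$ are $(\pm1,\dots,\pm1,1)$. Their reciprocal vectors are mutually orthogonal. Define $X$ as in App. A.2. If $X\not\equiv0$, its first nonzero Taylor term at $v$ has degree at least two, is tangent to these facets, and satisfies (3) by (7). This contradicts Preliminary 3. So $h$ is a dilation fixing all vertices, which is the identity. ∎

### A.4 Proofs of Propositions 3 and 4

*Step 1: the transition is affine.* In the polyhedral case, Preliminary 1 shows that $h$ maps each facet at the generic corner into a hyperplane. These inclusions and equation (1) extend analytically to a neighbourhood of the vertex.

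In the sparse case, the change of variables formula shows that $\|Bz\|_1-\|\hat Bh(z)\|_1$ is analytic. The first term is non-differentiable at every point of $\nu^\perp$, for each row $\nu$ of $B$. Hence the product of the coordinates of $\hat Bh$ vanishes on $\nu^\perp$. By analyticity, one coordinate vanishes identically there. So $h$ maps $\nu^\perp$ into a hyperplane through the origin.

In both cases, Preliminary 6 and analytic continuation give $h(z)=Lz+c$. In the sparse case, the image hyperplanes meet only at $c$ and all contain $0$, so $c=0$.

*Step 2: the admissible affine maps.* From $H^2=L^\top\operatorname{diag}(a)L$, the matrix
$$Q=\operatorname{diag}(a(z_0))^{1/2}\,L\,H(z_0)^{-1}$$
is orthogonal and satisfies
$$Q\,H(z_0)^{-2}H(z)^2=\operatorname{diag}\big(a(z)/a(z_0)\big)\,Q .$$
If $Q_{ki}$ and $Q_{kj}$ are both nonzero, this makes $H_i/H_j$ constant. So $h$ has the stated form.

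Conversely, let $h$ have that form. The Gram matrix of the Jacobian of $f\circ h^{-1}$ at $h(z)$ is
$$\Delta^{-1}Q\,H(z_0)^{-2}H(z)^2\,Q^\top\Delta^{-1}.$$
It is diagonal, because each row of $Q$ is an eigenvector of $H(z_0)^{-2}H(z)^2$. The law $h_*p$ belongs to the same family as $p$.

Finally, all admissible $Q$ are signed permutations exactly when every class of tied factors is a singleton. This proves Prop. 3.

*Step 3: Proposition 4.* Let $h$ be an analytic transition that preserves every face. At the generic corner $v$, the given normals are eigenvectors of $J_h(v)^\top$. There are more than $d$ of them and any $d$ are independent, so $J_h(v)$ is scalar. Preliminary 6 now applies for $d\ge3$. Thus $h$ is affine and fixes all vertices, so it is the identity. ∎

## Appendix B: Supports That Do Not Identify

We use the analytic embedding theorem: every real-analytic Riemannian manifold has a real-analytic isometric embedding into some Euclidean space (Nash, 1966; Gromov, 1970, for the noncompact case).

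Suppose a diffeomorphism $h$ of $\Omega$ and weights $a>0$ are analytic near $\Omega$ and satisfy (1). Embed the metric $\operatorname{diag}(a\circ h^{-1})$ by a map $g$, and set $f=g\circ h$. Then $(f,p)$ and $(g,h_*p)$ are analytic models with transition $h$. To prove Prop. 5 it therefore suffices to construct $h$ and $a$.

**Part 1.** Let $\psi(z_1,z_2)$ be the square of the product of the affine functions defining $K$. Put
$$h(z)=(z_1+\varepsilon\partial_1\psi,\ z_2-\varepsilon\partial_2\psi,\ z_3,\dots,z_d).$$
The planar part fixes $\partial K$ pointwise, so for small $\varepsilon>0$ it is a diffeomorphism of $K$. Thus $h$ preserves all faces and is not the identity. Equation (1) holds with
$$a_1=1-\varepsilon\partial_2^2\psi,\qquad a_2=1+\varepsilon\partial_1^2\psi,\qquad a_l=1\quad(l\ge3).$$

**Part 2.** For small $\varepsilon_d$, Cauchy estimates make $\Omega$ strictly convex and close to the unit ball. Put $w=(1,\dots,1)/\sqrt d$ and write $z=y+tw$ with $y\cdot w=0$.

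For complex $|y|<3/2$, Rouché's theorem gives exactly two zeros of $t\mapsto\Phi(y+tw)$ in $|t|<2$. Their mean is
$$\mu(y)=\frac1{4\pi i}\oint_{|t|=2}t\,\frac{\partial_t\Phi}{\Phi}\,dt .$$
It is holomorphic, of size $O(\varepsilon_d)$, and real for real $y$. It gives the midpoint of each chord of $\Omega$ parallel to $w$.

Let $\sigma(z)=t-\mu(y)$ and $h(z)=z-2\sigma(z)w$. The map $h$ reverses each of these chords, so it preserves $\Omega$ and its uniform law.

Set $a_i=\partial_i\sigma/w_i=1+O(\varepsilon_d)$ and $D=\operatorname{diag}(a)$. Then $Dw=\nabla\sigma$ and $w^\top Dw=1$. Consequently
$$J_h=I-2w\nabla\sigma^\top,\qquad J_h^\top DJ_h=D,$$
which proves (1). The off-diagonal entries of $J_h$ equal $-2a_j/d\ne0$.

Finally, $h$ is affine only if $\mu$ is. Non-affinity of $\mu$ is an open condition on $\Phi$. It holds for $\Phi=y\cdot y+(t-\eta\,y\cdot y)^2-1$ with small $\eta\ne0$, where $\mu=\eta\,y\cdot y$. ∎
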